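# Closing the decentralization gap in asymmetric bipartite queueing systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bipartite queueing system, $N$ anonymous agents compete for $K$ servers whose service rates are unknown and agent-dependent. With traffic slackness $\varepsilon$, a central scheduler that knows the rates keeps the arrival-weighted, time-averaged queue length at $O(K/\varepsilon)$. The best decentralized guarantee, due to Freund, Lykouris, and Weng, scales as $K^3/\varepsilon^3$ even in the long run. We give a fully decentralized learning algorithm that attains the optimal long-run bound $O(K/\varepsilon)$. At every horizon its guarantee is, up to logarithms, at least as good as the previous one for *known* rates. A second algorithm attains the same limit without knowing $\varepsilon$, even if colliding requests all fail. Its queue length at every horizon is $\tilde O(K^2/\varepsilon)$ plus a term that is only polylogarithmic in $1/\varepsilon$. We show that $\Omega(K^2/\varepsilon)$ is unavoidable even for a centralized learner.

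## 1 Introduction

Bipartite queueing systems model settings, such as shared wireless channels, in which a poor decision leaves a backlog for later rounds. Jobs reach agent $i$ at rate $\lambda_i$, and in each time slot she may request one of $K$ servers. Server $j$ picks at most one requester $i$ and completes her job with probability $\mu_{i,j}$. The agents know neither the rates nor each other's state. They are judged by the time average of $\sum_i\lambda_iQ_i$, where $Q_i$ is the backlog of agent $i$.

Freund, Lykouris, and Weng [FLW24] gave the first efficient algorithms for this problem that need neither identities nor shared randomness. Suppose that the system could carry $1+\varepsilon$ times its load and that nonzero service rates are at least $\delta$. With known service rates, their Decentralized Auction Mechanism (DAM.K) guarantees
$$O\!\left(\frac{K^2(K+\log N)\,T_c}{\varepsilon^3}\right),$$
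where $T_c\ge\delta^{-2}$ is the length of a checking period. Their learning algorithms, DAM.FE and DAM.UCB, add a term that vanishes with time but whose coefficient is at least quadratic in $N$. To our knowledge, these remain the best bounds for the model.

Several gaps remain. Centralized MaxWeight achieves $O(K/\varepsilon)$, and [FLW24] ask whether decentralized algorithms must be worse. They also ask whether one can dispense with knowledge of $\varepsilon$ and $\delta$, explore adaptively when some rates are zero, and cope with servers at which simultaneous requests collide.

In this work, we show that decentralization and learning together cost only a constant factor in the worst-case long-run queue length. We also answer the other three questions affirmatively.

### 1.1 Our contributions

Our starting point is that the $O(K/\varepsilon)$ guarantee of MaxWeight does not require looking at the queues (Section 3). It suffices to run MaxWeight on *shadow queues*, which are counters driven by estimated rates. We bound the real backlog by the shadow backlog, a noise term, and a term that accounts for all mistakes.

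**Rehearsed auctions.** DAM amortizes a slow auction by holding its outcome for many consecutive slots, during which unmatched agents starve. With shadow queues, the auctions can be held in advance. Each agent records her own outcomes and later cycles through them, changing server in every slot. The resulting algorithm, REPLAY (Section 4), takes the same inputs as the learning versions of DAM, encodes no messages, and uses $O(K)$ operations per slot. Its long-run queue length is $O(K/\varepsilon)$, with no logarithmic factor and no dependence on $N$ or $\delta$. At every horizon it guarantees $\tilde O(K^3/(\delta\varepsilon^3))$, so the polynomial dependence on $N$ also disappears from the cost of learning.

**Signaling.** Our second algorithm, SIGNAL (Section 5), lets agents share a few counters by blocking each other's requests. It has the same long-run guarantee, and at every horizon it achieves
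$$\tilde O\!\left(\frac{K^2}{\varepsilon}+\frac{N^2K^3}{\delta}\right).$$
With known service rates the first term becomes $K/\varepsilon$. SIGNAL does not know $\varepsilon$, explores optimistically, allows zero rates, and works under collisions. At the price of a larger second term, it needs to know only $K$.

**Lower bounds.** The long-run order $K/\varepsilon$ is optimal by a standard argument. We also prove that every centralized learner suffers $\Omega(K^2/\varepsilon)$ at some horizon (Section 6). Hence SIGNAL is optimal up to logarithms in heavy traffic. Optimality is always meant in the worst case over instances.

### 1.2 Related work

**Decentralized queueing models.** The model and the auction with private prices are from [FLW24], who adapt the auction of [DGS86, Ber88] to implement MaxWeight [TE92]. For symmetric systems, [SBP21] learn a common randomized schedule that ignores queue lengths, using identities and shared randomness. Precomputed schedules are classical in centralized switching [CCH00]. Shadow queues with inflated arrivals appear in [BSS09, JJS11], and [BB22] run MaxWeight on virtual queues among agents who have a communication graph. Work on selfish agents [GT23, PT26] asks instead how much extra capacity stability requires.

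**Learning in queues.** Centralized learning of service rates is studied in [KSJS21, YSY23], and recently in [LK26] for a single queue. Closest to us, [FLW23] obtain $\tilde O(1/\varepsilon)$ scaling at all horizons for centralized MaxWeight with optimistic estimates. They also prove an $\Omega(K/\varepsilon)$ lower bound for one queue. We use their observation that estimation errors below the slackness are harmless, and we extend their lower bound to many queues.

**Multi-player multi-armed bandits.** SIGNAL borrows musical chairs from [RSS16] and communication through deliberate collisions from [BP19]. Versions without collision sensing appear in [LM21, SXSY20]. Those algorithms seek a single best assignment, whereas stabilizing queues requires a well-interleaved sequence of assignments.

## 2 Preliminaries

**Multi-agent queueing system.** We use the model of [FLW24]. In slot $t=1,2,\ldots$, each agent $i\in[N]$ may send a request, with a bid, to one server $j\in[K]$. Each server selects at most one requester. Let $r_i(t)=\mu_{i,j}$ if server $j$ selects $i$, and $r_i(t)=0$ if no server does. Given the past and the selections, the arrivals $A_i(t)$ and services $S_i(t)$ are independent Bernoulli variables with means $\lambda_i$ and $r_i(t)$. The queues follow
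$$Q_i(1)=0,\qquad Q_i(t+1)=\big(Q_i(t)+A_i(t)-S_i(t)\big)^+.$$
Agent $i$ observes only her own $A_i(t)$ and $S_i(t)$. As in [FLW24], she may send a request and observe its outcome when her queue is empty. All agents share a clock and run the same algorithm with private randomness.

**Server selection rule.** Under the *bidding rule* of [FLW24], a server selects a highest bidder. Under the *collision rule*, it selects an agent only if she is its sole requester.

**Objective.** We bound
$$\mathrm{Obj}(T)=\frac1T\,\mathbb E\sum_{t=1}^T\sum_{i=1}^N\lambda_iQ_i(t).$$
We write $\Lambda=\ln(4NKT/\delta)$, and $\|\cdot\|$ is the Euclidean norm. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $\ln(4NK/(\delta\varepsilon))$.

**Stability of the queueing system.** For a rate matrix $\nu$, let $\mathcal M(\nu)$ be the set of vectors $(\sum_j\nu_{i,j}\phi_{i,j})_i$, where $\phi\ge0$ has row and column sums at most one. This set grows with $\nu$ and is closed under decreasing coordinates toward zero. We assume that $(1+\varepsilon)\lambda\in\mathcal M(\mu)$ and $\mu_{i,j}\in\{0\}\cup[\delta,1]$, for some $\varepsilon,\delta\in(0,1]$. Consequently $\|\lambda\|^2\le\sum_i\lambda_i\le K$, and every agent with $\lambda_i>0$ has a server of rate at least $\delta$.

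For $z\ge0$, let $\mathrm{MW}(z,\nu)=\max_\sigma\sum_iz_i\nu_{i,\sigma(i)}$. The maximum is over matchings, where an unmatched agent has $\sigma(i)=\perp$ and $\nu_{i,\perp}=0$. By integrality of the bipartite matching polytope,
$$\langle x,z\rangle\le\mathrm{MW}(z,\nu)\qquad\text{for all }x\in\mathcal M(\nu).\tag{1}$$
Throughout, $\gamma=\varepsilon/20$. This choice gives
$$(1+\gamma)^4\le1+\frac\varepsilon2,\qquad\frac{1+\theta/2}{1+\theta}\le1-5\gamma\quad\text{for }\theta\in[\varepsilon,1].\tag{2}$$

**Epochs and confidence bounds.** Our algorithms idle in slot 1. Epoch $\ell\ge0$ has length $L=2^\ell$ and consists of slots $L+1,\ldots,2L$. For a horizon $T$, only epochs with $L<T$ matter. There are $O(\Lambda)$ of them, and they satisfy $\sum L\le2T$ and $\sum\sqrt L=O(\sqrt T)$.

Given the mean $\hat p$ of $n$ samples and a parameter $\beta>0$, define
$$p^-=\Big(\big(\sqrt{\hat p}-\sqrt{\beta/n}\big)^+\Big)^2,\qquad p^+=\min\Big\{1,\big(\sqrt{\hat p}+\sqrt{\beta/n}\big)^2\Big\}.$$
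The following standard estimate is proved in Appendix A.

**Lemma 1.** *We always have $p^+\le(1+\gamma)p^-+8\beta/(\gamma n)$. If the samples are independent Bernoulli variables with mean $p$, then $p^-\le p\le p^+$ with probability at least $1-2e^{-\beta}$.*

## 3 Scheduling via shadow queues

Both algorithms schedule according to counters of the following kind.

**Definition 1.** A *shadow run* is a sequence in $\mathbb R^N$ with $z(1)=0$ and $z(s+1)=(z(s)+a(s)-b(s))^+$, where $b(s)\in[0,1]^N$ has at most $K$ nonzero entries. The run is *regular* if every step satisfies
$$0\le a(s)\le2\lambda\qquad\text{and}\qquad\langle z(s),b(s)-a(s)\rangle\ge2\gamma\,\mathrm{MW}(z(s),\mu).$$

**Lemma 2.** *The first $k$ steps of a regular run satisfy*
$$\sum_{s=1}^k\langle\lambda,z(s)\rangle\le\frac{5Kk}{4\gamma},\qquad\|z(k+1)\|\le\min\left\{\sqrt{5Kk},\ \frac{4K\sqrt N}{\gamma\delta}\right\}.$$

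*Proof.* Since $\|a(s)-b(s)\|^2\le\|a(s)\|^2+\|b(s)\|^2\le5K$, we have
$$\|z(s+1)\|^2\le\|z(s)\|^2-4\gamma\,\mathrm{MW}(z(s),\mu)+5K.$$
Summing over $s$ and applying (1) gives the first inequality and the bound $\sqrt{5Kk}$.

Only agents with $\lambda_i>0$ can have $z_i>0$, so $\mathrm{MW}(z,\mu)\ge\delta\|z\|_\infty\ge\delta\|z\|/\sqrt N$. The norm therefore cannot increase while it exceeds $5K\sqrt N/(4\gamma\delta)$. One step increases it by at most $\sqrt{5K}$, which gives the last bound. ∎

The next lemma transfers such bounds to the real queues. For $F\in\mathbb R_+^N$, let
$$\Psi(F)=\min\left\{K\|F\|_\infty,\ \frac{\|F\|^2}{\gamma T}\right\}.$$

**Lemma 3.** *Suppose that nonnegative random potentials $Y_i(t)$ and charges $e_i(t)$, not necessarily adapted, satisfy*
$$(1+2\gamma)\lambda_i-r_i(t)\le Y_i(t+1)-Y_i(t)+e_i(t)\qquad(i\in[N],\ t<T).\tag{3}$$
*If $\sum_{t<T}e(t)\le F^{(1)}+F^{(2)}+F^{(3)}$ for nonnegative random vectors $F^{(k)}$, then*
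$$\mathrm{Obj}(T)\le\frac K\gamma+\frac1T\,\mathbb E\sum_{t=1}^T\langle\lambda,Y(t)\rangle+9\sum_{k=1}^3\mathbb E\,\Psi(F^{(k)}).$$

*Proof.* For a real sequence $x$, let $\Gamma[x](t)=\max_{1\le s\le t}\sum_{u=s}^{t-1}x(u)$. This is the initially empty queue with increments $x$, and $\Gamma$ is monotone and subadditive. Put
$$X_i=(A_i-\lambda_i)-(S_i-r_i)-\gamma\lambda_i,\qquad W_i=\Gamma[X_i],\qquad H_i=\Gamma[e_i-\gamma\lambda_i].$$
By (3), $A_i-S_i$ is at most the sum of $X_i$, the increment of $Y_i$, and $e_i-\gamma\lambda_i$. Since $Y_i\ge0$, it follows that
$$Q_i(t)\le W_i(t)+Y_i(t)+H_i(t)\qquad(t\le T).$$

Given the past and the selections in slot $t$, the variable $X_i(t)$ has mean $-\gamma\lambda_i$ and second moment at most $\lambda_i+r_i(t)$. Moreover, $\sum_i(\lambda_i+r_i(t))\le2K$. Hence
$$\mathbb E\|W(t+1)\|^2\le\mathbb E\|W(t)\|^2-2\gamma\,\mathbb E\langle\lambda,W(t)\rangle+2K.$$
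Summing over $t\le T$ shows that $W$ contributes at most $K/\gamma$ to the objective.

Now fix $i$ with $\lambda_i>0$, and let $f=\sum_{t<T}e_i(t)$. Clearly $H_i(t)\le f$. Each step increases $H_i$ by at most $e_i(t)$, and a step ending at a positive value increases it by exactly $e_i(t)-\gamma\lambda_i$. As $H_i(T)\ge0$, at most $f/(\gamma\lambda_i)$ of the values $H_i(t)$ with $t\le T$ are positive. Thus $H_i$ contributes at most
$$\psi_i(f):=\min\{\lambda_if,\ f^2/(\gamma T)\}.$$
The function $\psi_i$ is increasing and $\psi_i(3x)\le9\psi_i(x)$, so $\psi_i(f)\le9\sum_k\psi_i(F_i^{(k)})$. Finally, $\sum_i\psi_i(F_i)\le\Psi(F)$ for every $F\ge0$. ∎

We use two conventions when applying Lemma 3. First, we may *reset* a nonnegative summand of $Y(t+1)$ to zero and add its value to $e(t)$. This preserves (3).

Second, we may *write off* a slot by charging every agent 2. The vector $F^{(1)}$ will collect the write-offs for at most two initial slots and for epochs spoiled by a rare event. An epoch of length $L$ will be spoiled with probability $O(L^{-2})$, so
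$$\mathbb E\,\Psi(F^{(1)})\le K\,\mathbb E\|F^{(1)}\|_\infty=O(K).\tag{4}$$

## 4 Optimal long-run queue lengths via rehearsed auctions

In this section, servers follow the bidding rule and agents know $N$, $K$, $\varepsilon$, and $\delta$. In an epoch of length $L$, we set
$$\beta=\lceil3\ln(2NKL)\rceil,\qquad q=\lceil1/\gamma\rceil+1,\qquad n=\left\lceil\frac{8\beta}{\gamma^2\delta}\right\rceil,\qquad h=\lceil\beta/\delta\rceil,$$
$$U=4K\lceil2/\gamma\rceil\big(K+\lceil\log_2N\rceil\big)+1,\qquad P=qhU,\qquad B=8qnK\beta+2P,\qquad R=\left\lfloor\frac L{2P}\right\rfloor.$$

### 4.1 Algorithmic crux: Separating the auctions from their use

Slots whose index is a multiple of $q$ are *background* slots, and the others are *foreground* slots. The background slots of one epoch produce a *script* of $R$ matchings. The script is played in the foreground slots of the next epoch.

**Algorithm 1: REPLAY** (agent $i$, epoch of length $L$)

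1. *Enter.* Compute $\lambda_i^-$ from the arrivals in slots $1,\ldots,L$. If $\lambda_i^-\ge B/L$, enter and set $a_i=(1+\varepsilon/2)\lambda_i^-$. Otherwise set $a_i=0$ and $\tilde\mu_{i,j}=0$ for all $j$, and stay silent in steps 2–4.
2. *Explore.* In each of $\lfloor L/(2qn)\rfloor$ blocks of $n$ background slots, draw a uniform server and a uniform bid in $[0,1]$. Use them throughout the block, and compute the lower confidence bound from the $n$ outcomes. Let $\tilde\mu_{i,j}$ be the largest bound obtained for server $j$, or zero if there is none.
3. *Rehearse.* Set $z_i(1)=0$. For $s=1,\ldots,R$, run AUCTION in the next $hU$ background slots with weights $w_{i,j}=z_i(s)\tilde\mu_{i,j}$, and record its output $\sigma_s(i)$. Then set $b_i(s)=\tilde\mu_{i,\sigma_s(i)}$ and $z_i(s+1)=(z_i(s)+a_i-b_i(s))^+$.
4. *Replay.* In the foreground slots of the next epoch, request $\sigma_1(i),\ldots,\sigma_R(i),\sigma_1(i),\ldots$ in turn, with bid 1. An entry $\perp$ means silence.

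Steps 2 and 3 each use at most $\lfloor L/(2q)\rfloor$ background slots, so they fit in the epoch. The threshold in step 1 keeps exploration uncongested however large $N$ is. An agent below it receives few jobs and can afford to wait.

The auction is a synchronous version of DAM.converge from [FLW24].

**Algorithm 2: AUCTION** (agent $i$, weights $w_{i,j}$)

Draw a fresh $\eta_i$ uniformly from $[\gamma/2,\gamma]$, and set all private prices $p_{i,j}$ to zero. Run $U$ rounds of $h$ slots, keeping the request and bid fixed within each round.

- If you were served at least once in the previous round, repeat that request and bid.
- Otherwise, choose $j$ maximizing $w_{i,j}-p_{i,j}$. If this maximum is not positive, quit the auction. If it is positive, raise $p_{i,j}$ by $\eta_iw_{i,j}$ and request $j$ with bid $p_{i,j}$.

Output the server that served you in round $U$, or $\perp$ if none did.

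Almost surely, no two agents ever submit equal bids in steps 2 and 3. Each server then selects a single agent throughout a round, so every $\sigma_s$ is a matching.

### 4.2 Main result for REPLAY and proof

**Theorem 1.** *If all agents follow REPLAY, then for every $T\ge1$,*
$$\mathrm{Obj}(T)=O\!\left(\frac K\varepsilon+\min\left\{\frac{K^3\Lambda^3}{\delta\varepsilon^3},\ \frac{NK^6\Lambda^6}{\delta^4\varepsilon^7\,T}\right\}\right).$$
*In particular, $\limsup_{T\to\infty}\mathrm{Obj}(T)=O(K/\varepsilon)$ and $\sup_T\mathrm{Obj}(T)=\tilde O(K^3/(\delta\varepsilon^3))$.*

The guarantees of DAM.K, DAM.FE, and DAM.UCB all contain a term of order at least $K^3/(\delta^2\varepsilon^3)$. Up to logarithms, Theorem 1 is therefore at least as strong as each of them for all parameters and horizons. The proof rests on the following lemma, proved in Section 4.3.

**Lemma 4.** *With probability at least $1-L^{-2}$, an epoch of length $L$ is good, meaning that:*

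1. *$(1+\gamma)(1+2\gamma)\lambda_i\le a_i+6B/L$ for all $i$;*
2. *$\tilde\mu_{i,j}\le\mu_{i,j}$ for all $i,j$;*
3. *the rehearsal is a regular shadow run.*

*Proof of Theorem 1.* We construct potentials and charges for Lemma 3. Let
$$\omega(t)=\frac{(-t)\bmod q}{q-1}\in[0,1].$$
This function rises by 1 across a background slot and falls by $1/(q-1)\le\gamma$ across a foreground slot.

Consider an epoch that replays the script of a good epoch of length $L$. Let $s(t)\in[R]$ be the step that is next due at the start of slot $t$, and set
$$Y(t)=z(s(t))+\omega(t)(1+2\gamma)\lambda.$$
If no agent entered, we take $z=a=b=0$. We reset the first summand after each pass through the script and at the end of the epoch.

In all other slots, we omit the first summand and write the slot off. This satisfies (3) because $(1+\gamma)(1+2\gamma)\le2$. These charges form $F^{(1)}$, which obeys (4) by Lemma 4.

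We now check (3) during a good replay, before resets. In a background slot it holds with no charge, because $\omega$ rises by 1. In a foreground slot that plays step $s$, we have $r_i(t)=\mu_{i,\sigma_s(i)}\ge b_i(s)$. Therefore
$$Y_i(t+1)-Y_i(t)\ge a_i-b_i(s)-\gamma(1+2\gamma)\lambda_i\ge(1+2\gamma)\lambda_i-r_i(t)-6B/L,$$
so a charge of $6B/L$ suffices. Let $F^{(2)}$ collect the resets and $F^{(3)}$ the charges $6B/L$. Over the relevant epochs, $P$ and $B$ are at most
$$P_*=O\!\left(\frac{K^2\Lambda^2}{\delta\varepsilon^2}\right)\qquad\text{and}\qquad B_*=O\!\left(\frac{K^2\Lambda^2}{\delta\varepsilon^3}\right).$$

*The potential.* Between consecutive resets, $s(t)$ runs through an initial segment of $[R]$ and stays at each value for one or two slots. By Lemma 2, the average of $\langle\lambda,z(s(t))\rangle$ over these slots is at most $5K/(2\gamma)$. The second summand of $Y$ adds at most $2K$. Hence $\frac1T\sum_{t\le T}\langle\lambda,Y(t)\rangle=O(K/\varepsilon)$.

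*The resets.* If some agent entered, then $L\ge B\ge2P$, and so $R\ge L/(4P)$. The replaying epoch has $2L$ slots and thus at most $2L/R+1\le9P$ resets. By Lemma 2, each has norm at most
$$\min\left\{\sqrt{\frac{5KL}{2P}},\ \frac{4K\sqrt N}{\gamma\delta}\right\}.$$
Summing over resets and epochs gives
$$\|F^{(2)}\|=O\!\left(\min\left\{\sqrt{KP_*T},\ \frac{\Lambda P_*K\sqrt N}{\varepsilon\delta}\right\}\right),$$
and hence
$$\Psi(F^{(2)})\le\frac{\|F^{(2)}\|^2}{\gamma T}=O\!\left(\min\left\{\frac{K^3\Lambda^2}{\delta\varepsilon^3},\ \frac{NK^6\Lambda^6}{\delta^4\varepsilon^7T}\right\}\right).$$

*The remaining charges.* Each agent is charged at most $12B$ per epoch, so $\|F^{(3)}\|_\infty=O(B_*\Lambda)$. Thus
$$\Psi(F^{(3)})=O\!\left(\min\left\{\frac{K^3\Lambda^3}{\delta\varepsilon^3},\ \frac{NK^4\Lambda^6}{\delta^2\varepsilon^7T}\right\}\right).$$

Lemma 3 now gives the displayed bound, and the limit follows. For the supremum, let $x=4NK/(\delta\varepsilon)$. If $T\ge x^{14}$, the second entry of the minimum is at most $(2\ln T)^6/\sqrt T=O(1)$. Otherwise $\Lambda\le15\ln x$, and we use the first entry. ∎

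### 4.3 Regularity of the rehearsal (Lemma 4)

Call an auction *clean* if, in every round, each requested server serves its highest bidder at least once. The first lemma collects the concentration arguments, and its proof is in Appendix B.

**Lemma 5.** *With probability at least $1-L^{-2}$, all of the following hold: $\lambda_i^-\le\lambda_i\le\lambda_i^+$ for every agent; $(1-2\gamma)\mu_{i,j}\le\tilde\mu_{i,j}\le\mu_{i,j}$ for every entering agent and every server; and all auctions are clean.*

The second lemma is the auction analysis of [FLW24], which we reprove for synchronous rounds.

**Lemma 6.** *The output of a clean auction has at least $1/(1+\gamma)$ times the maximum weight of a matching.*

*Proof.* Let $p_j$ be the highest bid at server $j$ in the current round, or zero if there is none. The highest bidder is served and repeats her bid, so $p_j$ never decreases. Every positive private price has been submitted as a bid, so $p_{i,j}\le p_j$.

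Say that a requesting agent *loses* a round if she is not the highest bidder. Each loss ends a sequence of identical requests that began with a price raise. An agent raises prices at most $V=K\lceil2/\gamma\rceil$ times, so she loses at most $V$ rounds.

The set of requesting agents only shrinks. For $x\ge4K$, a round in which its size lies in $(x/2,x]$ has at least $x/4$ losers. There are therefore at most $4V$ such rounds. Apply this to $x=N,N/2,\ldots$ as long as $x\ge4K$. Fewer than $4K$ agents remain afterwards, so at most $4KV$ further rounds have a loser. In total, at most $U-1$ rounds have a loser. Some round thus has none, and that round is repeated until the end.

Consider the final prices and the output $\sigma$. Put $u_i=(1+\gamma)w_{i,\sigma(i)}-p_{\sigma(i)}$ for matched agents and $u_i=0$ for the others. We claim that $u_i\ge0$ and $u_i\ge w_{i,k}-p_k$ for every server $k$. An unmatched agent has quit, so $w_{i,k}\le p_{i,k}\le p_k$. An agent matched to $j$ chose $j$ at her last raise, so
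$$u_i\ge w_{i,j}-(p_j-\eta_iw_{i,j})\ge\max\{0,\ w_{i,k}-p_k\}.$$
This proves the claim. Unmatched servers have price zero, so every matching has weight at most $\sum_iu_i+\sum_jp_j=(1+\gamma)\sum_iw_{i,\sigma(i)}$. ∎

*Proof of Lemma 4.* Assume the event of Lemma 5. Property 2 is immediate. Lemma 1 and $B\ge8\beta/\gamma$ give $\lambda_i\le(1+\gamma)\lambda_i^-+B/L$. For an entering agent, property 1 now follows from (2). For any other agent, it follows from $\lambda_i\le3B/L$.

For property 3, note that $a\le(1+\varepsilon/2)\lambda\le2\lambda$. Fix a step and let $M=\mathrm{MW}(z(s),\mu)$. Only entering agents can have $z_i(s)>0$, so Lemma 6 gives
$$\langle z(s),b(s)\rangle\ge\frac{1-2\gamma}{1+\gamma}M\ge(1-3\gamma)M.$$
By (1) and (2), $\langle z(s),a\rangle\le(1-5\gamma)M$. The difference is at least $2\gamma M$. ∎

## 5 Near-optimal queue lengths at all horizons via signaling

We now reduce the dependence on $\varepsilon$ at finite horizons. This section applies to both selection rules. To *listen* at a server is to request it with bid 1, and to *jam* it is to request it with bid 2. Under either rule, a lone requester is selected, and a listener at a jammed server is not.

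Each epoch uses guesses $\bar N$ and $\bar\delta$, and is *valid* if $\bar N\ge N$ and $\bar\delta\le\delta$. In this section we set
$$\beta=\lceil3\ln(2\bar NKL)\rceil,\qquad h=\lceil\beta/\bar\delta\rceil,\qquad C=2\bar NK,\qquad G=2C^2h\beta^2.$$
The algorithm does not use $\varepsilon$ or $\gamma$.

### 5.1 Algorithmic crux: Simulating one common shadow run

A shadow run depends only on rate estimates, and these need to change only rarely. Agents who share the estimates can all simulate the same run, without exchanging any queue lengths.

There are $C$ numbered *chairs*, with $2\bar N$ attached to each server. Agents acquire distinct chairs and use them as addresses. A chair *broadcasts* a bit in $C$ windows of $h$ slots, one window per chair. In the window of another chair $c$, the owner of $c$ listens at the server of $c$. The sender jams that server if the bit is 1, and all other agents are silent. The listener reads 0 if and only if she is served. An empty chair thus broadcasts zeros. An integer in $\{0,\ldots,L\}$ takes $\ell+1$ bits.

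**Algorithm 3: SIGNAL** (epoch of length $L=2^\ell$)

1. *Take a chair.* Run $2Kh$ rounds of $C$ slots, one slot per chair. An owner jams her chair's server in that chair's slot. In each round, an agent without a chair picks one uniformly, listens at its server in its slot, and becomes its owner if served. Agents left without a chair stay silent for the rest of the epoch.
2. *Report arrivals.* Each chair in turn broadcasts its owner's number of arrivals in slots $1,\ldots,L$. Everyone computes $\lambda_c^-$ for each chair $c$, and sets $z_c=0$ and $\bar\mu_{c,j}=1$ for all $j$.
3. *Simulate.* In every remaining slot, everyone computes
$$\theta=\max\{x\in[0,1]:(1+x)\lambda^-\in\mathcal M(\bar\mu)\},\qquad a=(1+\theta/2)\lambda^-,$$
with $\theta=0$ if the set is empty. Everyone also computes, with a fixed tie-breaking rule, a matching $\sigma$ on the chairs with $z_c>0$ that attains $\mathrm{MW}(z,\bar\mu)$. They set $b_c=\bar\mu_{c,\sigma(c)}$ and $z\leftarrow(z+a-b)^+$.
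4. *Serve or report.* If no broadcast is pending, the slot is a *service slot*, and the owner of each chair $c$ requests $\sigma(c)$. Otherwise the slot is spent on the pending broadcasts, taken in a fixed order. Whenever the number of service slots in which a pair $(c,j)$ was played reaches $1,2,4,\ldots$, a broadcast of its number of successes becomes pending. On its completion, everyone replaces $\bar\mu_{c,j}$ by the corresponding upper confidence bound.

Decoded counts are clipped to their valid range. When the epoch ends, the procedure stops wherever it is. We call every slot other than a service slot an *overhead slot*.

### 5.2 Main result for SIGNAL and proof

We consider three configurations.

- **(a) Known $N$ and $\delta$.** Use $\bar N=N$ and $\bar\delta=\delta$.
- **(b) Known service rates as well.** Proceed as in (a), but let each pair $(i,j)$ report $\lceil L\mu_{i,j}\rceil$ in place of its successes. Use this number divided by $L$ as the upper bound.
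- **(c) Only $K$ known.** Use $\bar N=1/\bar\delta=m$, where $m$ is the largest positive integer for which $G\le\sqrt L$. Idle if there is none.

**Theorem 2.** *If all agents follow SIGNAL, then under either selection rule and for every $T\ge1$,*
$$\mathrm{Obj}(T)=O\!\left(\frac K\varepsilon+\min\left\{KD,\ \frac{ND^2}{\varepsilon T}\right\}\right),$$
*where the three configurations respectively have*
$$D=\frac{K\Lambda^3}\varepsilon+\frac{N^2K^2\Lambda^4}\delta,\qquad D=\frac{\Lambda^2}\varepsilon+\frac{N^2K^2\Lambda^4}\delta,\qquad D=\frac{K\Lambda^3}\varepsilon+K^4\Big(N+\frac1\delta\Big)^6\Lambda^6.$$
*In every configuration $\limsup_{T\to\infty}\mathrm{Obj}(T)=O(K/\varepsilon)$. Moreover, $\sup_T\mathrm{Obj}(T)$ is respectively*
$$\tilde O\Big(\frac{K^2}\varepsilon+\frac{N^2K^3}\delta\Big),\qquad\tilde O\Big(\frac K\varepsilon+\frac{N^2K^3}\delta\Big),\qquad\tilde O\Big(\frac{K^2}\varepsilon+K^5\Big(N+\frac1\delta\Big)^6\Big).$$

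In the last display, the cost of coordination is additive and is not multiplied by $1/\varepsilon$. Compared with REPLAY, the price is a polynomial dependence on $N$ and heavier computation, since step 3 solves a linear program and a matching problem.

The proof uses two lemmas. The first is proved in Appendix C and the second in Section 5.3.

**Lemma 7.** *With probability at least $1-L^{-2}$, a valid epoch is good, meaning that:*

1. *if step 1 is completed, every agent with $\lambda_i>0$ owns a chair, and no chair has two owners;*
2. *all broadcasts are decoded correctly;*
3. *all confidence intervals computed in the epoch contain the true rates.*

*A good epoch has at most $G$ overhead slots.*

In a good epoch all owners simulate the same run, and we identify each occupied chair with its owner. Empty chairs have $z_c=a_c=b_c=0$, and we give the same values to agents without a chair.

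**Lemma 8.** *In a good epoch the shadow run is regular. With $Y=z/(1+\gamma)$, inequality (3) holds in the service slots with charges totaling $O(K\beta^2/\varepsilon)$ per agent. In configuration (b), the total is $O(\beta/\varepsilon+K)$.*

*Proof of Theorem 2.* In all configurations $\beta=O(\Lambda)$; for (c), note that $m\le L$. In good epochs, set $Y=z/(1+\gamma)$, with $z=b=0$ before step 3, and reset $Y$ at the end of the epoch. In all other slots, set $Y=0$ and write the slot off. Slot 1 and the valid epochs that are not good form $F^{(1)}$, which obeys (4).

By Lemma 2, the reset ending an epoch has norm at most $\sqrt{5KL}$. We put these resets in $F^{(2)}$ and the charges of Lemma 8 in $F^{(3)}$. In an overhead slot of a good epoch, $Y$ falls by at most $b$, so the charge $e=2\lambda+b$ suffices. It satisfies $\|e\|_\infty\le3$ and $\|e\|\le3\sqrt K$.

In configurations (a) and (b), all epochs are valid and $G=O(N^2K^2\Lambda^3/\delta)$. We put the overhead charges in $F^{(3)}$.

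In configuration (c), the overhead charges of a good epoch have total norm at most $3\sqrt{KL}$, and we put them in $F^{(2)}$. Let $m_*=\lceil\max\{N,1/\delta\}\rceil$. An epoch is idle or invalid only if the value of $G$ for $m_*$ exceeds $\sqrt L$, which forces $L=O(K^4m_*^6\Lambda^6)$. Since lengths double, the total length of such epochs obeys the same bound. We put their write-offs in $F^{(3)}$.

Summing over epochs, every configuration has $\|F^{(2)}\|=O(\sqrt{KT})$ and $\|F^{(3)}\|_\infty=O(D)$. Hence
$$\Psi(F^{(2)})=O(K/\varepsilon),\qquad\Psi(F^{(3)})=O\big(\min\{KD,\ ND^2/(\varepsilon T)\}\big).$$
Lemma 2 also gives $\frac1T\sum_{t\le T}\langle\lambda,Y(t)\rangle=O(K/\varepsilon)$. Lemma 3 now proves the main bound, and the limit follows.

For the suprema, $ND^2/(\varepsilon T)=O(1)$ once $T$ exceeds a fixed power of $x=4NK/(\delta\varepsilon)$. For smaller $T$ we have $\Lambda=O(\ln x)$, and we use the entry $KD$. ∎

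### 5.3 Bounding the cost of optimism (Lemma 8)

*Proof of Lemma 8.* In a good epoch, $\lambda^-\le\lambda$ and $\bar\mu\ge\mu$. Thus $(1+\varepsilon)\lambda^-\in\mathcal M(\bar\mu)$, so $\theta\ge\varepsilon$. Also $a\le2\lambda$. By (1) and (2),
$$\langle z,a\rangle\le(1-5\gamma)\,\mathrm{MW}(z,\bar\mu),\qquad\langle z,b\rangle=\mathrm{MW}(z,\bar\mu)\ge\mathrm{MW}(z,\mu).$$
The run is therefore regular.

Fix a service slot. By Lemma 1 and (2),
$$(1+2\gamma)\lambda_i\le(1+\gamma)^3\lambda_i^-+\frac{16\beta}{\gamma L}\le\frac{a_i}{1+\gamma}+\frac{16\beta}{\gamma L}.$$
Since $Y_i(t+1)-Y_i(t)\ge(a_i-b_i)/(1+\gamma)$, inequality (3) holds with
$$e_i(t)=\frac{16\beta}{\gamma L}+\left(\frac{b_i}{1+\gamma}-r_i(t)\right)^+.$$
The first term sums to at most $16\beta/\gamma$ over the epoch. The second vanishes when $i$ is unmatched.

Suppose that the pair $(i,j)$ is played for the $k$-th time in the epoch, so that $r_i(t)=\mu_{i,j}$. If $k\ge2$, its latest report used at least $k/2$ samples, and Lemma 1 gives
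$$b_i\le(1+\gamma)\mu_{i,j}+\frac{16\beta}{\gamma k}.$$
This also holds for $k=1$, because $b_i\le1$. Summing over $j$ and $k\le L$ bounds the total of the second term by $16K\beta(1+\ln L)/\gamma=O(K\beta^2/\varepsilon)$.

In configuration (b), the second term is at most 1 at the first play of a pair and at most $1/L$ afterwards. Its total is then at most $K+1$. ∎

## 6 Lower bounds

The following bounds apply even to a controller that sees all observations and chooses all requests. Let $K\ge16$, $N\le K/2$, and $\varepsilon\le1/4$. For an injection $\pi:[N]\to[K]$, consider the instance
$$\lambda_i=\frac12,\qquad\mu_{i,\pi(i)}=\frac{1+\varepsilon}2,\qquad\mu_{i,j}=\frac{1-\varepsilon}2\quad(j\ne\pi(i)).$$
It has traffic slackness $\varepsilon$, and all its service rates are at least $3/8$.

**Theorem 3.** *On each of these instances, every policy has $\liminf_{T\to\infty}\mathrm{Obj}(T)\ge3N/(16\varepsilon)$. For every policy that is not told $\pi$, some instance has $\sup_T\mathrm{Obj}(T)\ge NK/(6144\,\varepsilon)$.*

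Take $N=\lfloor K/2\rfloor$. The first bound matches the limits in Theorems 1 and 2 up to a constant. The second matches configuration (a) of Theorem 2 up to logarithms when $\varepsilon\le K^{-3}$. Its proof applies the bandit lower-bound argument of [ACFS02] to each agent, as [FLW23] do for a single queue.

*Proof.* By coupling, $Q_i$ dominates a queue that is served with probability $(1+\varepsilon)/2$ in every slot. That queue is a birth–death chain whose limiting law is geometric with ratio $(1-\varepsilon)/(1+\varepsilon)$. The mean of this law is $(1-\varepsilon)/(2\varepsilon)\ge3/(8\varepsilon)$. Fatou's lemma gives the first claim.

For the second claim, draw $\pi$ uniformly. Let $t_*=\lfloor K/(192\varepsilon^2)\rfloor\ge1$, and fix $t\le t_*$ and an agent $i$. Given the other values of $\pi$, the server $\pi(i)$ is uniform on a set $J$ with $|J|\ge K/2\ge8$. Let $\mathbb P_j$ be the law of the first $t$ slots when $\pi(i)=j$. Let $\mathbb P_0$ be their law when all rates of agent $i$ equal $(1-\varepsilon)/2$.

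Let $n_j$ count the slots up to $t$ in which server $j$ selects $i$, so that $\sum_jn_j\le t$. By the chain rule,
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_j)=\mathbb E_0[n_j]\;\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}\le3\varepsilon^2\,\mathbb E_0[n_j].$$
Pinsker's and Jensen's inequalities yield
$$\frac1{|J|}\sum_{j\in J}\mathbb E_j[n_j]\le\frac t{|J|}+t\sqrt{\frac{3\varepsilon^2t}{2|J|}}\le\frac t4.$$
A queue is at least its arrivals minus its services, so on average over $\pi$,
$$\mathbb E\,Q_i(t+1)\ge\frac t2-\frac{(1-\varepsilon)t}2-\frac{\varepsilon t}4=\frac{\varepsilon t}4.$$
The average of $\mathrm{Obj}(t_*+1)$ over $\pi$ is therefore at least $N\varepsilon t_*/16$. The claim follows from $t_*\ge K/(384\varepsilon^2)$. ∎

## 7 Conclusions

Anonymous agents who learn their rates online can match the long-run $O(K/\varepsilon)$ guarantee of centralized MaxWeight. With signaling, they also match the best worst-case transient of a centralized learner in heavy traffic, up to logarithms. Several questions remain.

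- Can one algorithm combine $\tilde O(1/\varepsilon)$ scaling at all horizons with polylogarithmic dependence on $N$? Theorems 1 and 2 achieve these separately.
- REPLAY stores a script whose length grows with time. How much memory does the optimal long-run bound require?
- Both algorithms estimate arrival rates and assume a fixed population with a common clock. They do not cover the dynamic queues that DAM.UCB handles.
- Our optimality statements are worst-case. Can decentralized agents match the best centralized policy on every instance in heavy traffic?

## A Omitted proof from Section 2 (Lemma 1)

By definition, $\sqrt{p^+}\le\sqrt{p^-}+2\sqrt{\beta/n}$. The first claim follows from $(x+y)^2\le(1+\gamma)x^2+(1+1/\gamma)y^2$.

Let $\mathrm{kl}$ denote Bernoulli relative entropy. The Chernoff–Hoeffding bound [Hoe63] states that $\Pr(\hat p\ge x)\le e^{-n\,\mathrm{kl}(x,p)}$ for $x\ge p$, and that the same bound holds for $\Pr(\hat p\le x)$ when $x\le p$. Relative entropy dominates squared Hellinger distance, so $\mathrm{kl}(x,p)\ge(\sqrt x-\sqrt p)^2$. Hence $|\sqrt{\hat p}-\sqrt p|\le\sqrt{\beta/n}$ with probability at least $1-2e^{-\beta}$, which gives the second claim. ∎

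## B Omitted proof from Section 4 (Lemma 5)

By Lemma 1, the arrival intervals fail with probability at most $2Ne^{-\beta}$. Condition on a history of the first $L$ slots for which they hold, and let $m$ be the number of entering agents. We may assume $m\ge1$, so $L\ge B$. Since $mB/L\le\sum_i\lambda_i\le K$, we have
$$m+K\le\frac{2KL}B\le\frac L{4qn\beta}.$$
The number of exploration blocks is therefore at least $L/(4qn)\ge\beta(m+K)$.

In one block, a given entering agent is the highest bidder at a given server with probability
$$\frac1K\,\mathbb E\,\frac1{1+\mathrm{Bin}(m-1,1/K)}\ge\frac1{m+K},$$
by Jensen's inequality. Except with probability $NKe^{-\beta}$, every entering agent thus wins every server in some block.

A block that an agent does not win gives her the lower bound zero. A block that she wins gives her $n$ independent samples with mean $\mu_{i,j}$. There are at most $KL$ won blocks, so all their intervals are correct except with probability $2KLe^{-\beta}$. On these events $\tilde\mu_{i,j}\le\mu_{i,j}$, and Lemma 1 gives
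$$\mu_{i,j}\le(1+\gamma)\tilde\mu_{i,j}+\gamma\delta.$$
If $\mu_{i,j}\ge\delta$, this implies $\tilde\mu_{i,j}\ge\frac{1-\gamma}{1+\gamma}\mu_{i,j}\ge(1-2\gamma)\mu_{i,j}$. If $\mu_{i,j}=0$, the same conclusion is trivial.

In an auction, agent $i$ requests $j$ only if $\tilde\mu_{i,j}>0$. She has then been served by $j$ before, so $\mu_{i,j}\ge\delta$. A highest bidder therefore goes unserved for a whole round with conditional probability at most $(1-\delta)^h\le e^{-\beta}$. There are at most $KL$ pairs of a round and a server.

The total failure probability is at most $(2N+NK+3KL)e^{-\beta}\le6NKLe^{-\beta}\le L^{-2}$. ∎

## C Omitted proof from Section 5 (Lemma 7)

An owner blocks every listener at her chair, and a server serves at most one agent per slot. Hence no chair has two owners.

Consider an agent with $\lambda_i>0$ who has no chair, and fix a server $j$ with $\mu_{i,j}\ge\delta$. In a given round she picks a chair of $j$ with probability $1/K$. The other agents own or pick fewer than $N$ of its $2\bar N$ chairs. She therefore acquires a chair with conditional probability at least $\delta/(2K)$. After $2Kh$ rounds, some such agent lacks a chair with probability at most $Ne^{-\beta}$.

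Next consider the idealized execution in which every bit is decoded correctly. It agrees with the real execution up to the first decoding error. A bit 1 is never misread. A bit 0 is misread only if a lone listener goes unserved for $h$ slots. Her server has served her before, so its rate is at least $\delta$, and this has probability at most $e^{-\beta}$. There are at most $L$ windows.

In the idealized execution, the successive outcomes of a pair $(i,j)$ in service slots can be drawn in advance as independent Bernoulli variables with mean $\mu_{i,j}$. Intervals are computed for at most $\ell+1\le L$ sample sizes per pair. By Lemma 1, some service or arrival interval fails with probability at most $(2NKL+2N)e^{-\beta}$. The total failure probability is at most $6\bar NKLe^{-\beta}\le L^{-2}$.

Finally, $\beta\ge\ell+2$. A good epoch has at most $C+NK(\ell+1)\le C\beta$ broadcasts, each lasting at most $Ch\beta$ slots. Step 1 takes $2KhC\le C^2h$ slots. The overhead is therefore at most $2C^2h\beta^2=G$. ∎
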